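# Layered KKT conditions for a class of nonsmooth multiobjective bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This article derives Karush–Kuhn–Tucker (KKT) conditions for multiobjective bilevel problems whose lower level returns Pareto, or weak Pareto, solutions. The lower-level constraints are linear in the lower-level variable, with a fixed matrix, and are consistent for every admissible upper-level decision. Each lower-level objective is the sum of a smooth strongly convex function and a convex piecewise linear-quadratic function, each composed with a fixed, possibly singular, linear map. We show that the usual KKT system, with one weight vector and one adjoint vector, can fail at the unique solution of such a problem. We replace it by a system in which the lower-level objectives are ordered in layers and each layer has its own adjoint vector. This system holds at every local weak Pareto solution, with a nonzero upper-level multiplier and without any constraint qualification. It may need as many linearly independent adjoint vectors as there are lower-level objectives. For smooth data, one upper-level objective and no active constraints, the new conditions are equivalent to Bouligand stationarity.

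**Keywords** Optimality condition · Multiobjective bilevel optimization · Pareto solution · Second-order subdifferential · Layered weight · Error bound

**Mathematics Subject Classifications** 49J52 · 90C29 · 90C31 · 90C46

## 1 Introduction

In a *bilevel optimization problem*, a leader chooses $x$ and a follower answers with a solution $y$ of a problem that depends on $x$. If the follower has several objectives, the possible answers form a Pareto set, and in the optimistic model (Eichfelder 2010) the leader selects among them. Regularized regression is an example. The follower trades a loss against several penalties, and the leader selects the compromise with the least validation error. If the loss has many minimizers, the best compromise can lie at the end of the regularization path. There the penalties have weight zero, yet they still decide which minimizer is returned. Points of this kind are the main difficulty addressed here.

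We consider the problem

$$V\text{-}\min_{x,y}\ \{(F_1(x,y),\dots,F_p(x,y)) \mid x\in X,\ y\in S(x)\}, \tag{P}$$

where $X\subset\mathbb R^n$, and $S(x)\subset\mathbb R^m$ is the set of Pareto, or of weak Pareto, solutions of

$$V\text{-}\min_{y}\ \{(f_1(x,y),\dots,f_q(x,y))\mid y\in C_x\}. \tag{P$_x$}$$

The lower-level data have the form

$$f_j(x,y)=h_j(x,B_jy)+\psi_j(A_jy+b_j(x)),\qquad C_x=\{y\mid g(x,y):=A_0y+b_0(x)\in\mathbb R^r_-\}. \tag{1.1}$$

The matrices $A_j,B_j$ are arbitrary and may be zero. The rows of $A_0$ are $a_1,\dots,a_r$. The following assumptions are in force throughout.

- **(A1)** The maps $F_i$ and $b_j$ are locally Lipschitz, $X$ is closed, and $C_x\ne\emptyset$ for all $x\in X$.
- **(A2)** Each $\psi_j$ is finite, convex and piecewise linear-quadratic.
- **(A3)** Each $h_j$ is continuous and is differentiable in its second argument. The gradient $\nabla_2h_j$ is locally Lipschitz, and on every bounded set there is $\mu>0$ with $\langle\nabla_2h_j(x,s)-\nabla_2h_j(x,s'),s-s'\rangle\ge\mu\|s-s'\|^2$.

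This class contains least squares, logistic, hinge and Huber losses, polyhedral norms, and all jointly convex quadratic functions. No $f_j(x,\cdot)$ has to be strictly convex.

**Definition 1.1** (i) A point $y\in C_x$ is a *Pareto solution* of (P$_x$), written $y\in S^e(x)$, if no $y'\in C_x$ satisfies $f_j(x,y')\le f_j(x,y)$ for all $j$ with at least one inequality strict. It is a *weak Pareto solution*, written $y\in S^w(x)$, if no $y'\in C_x$ satisfies all these inequalities strictly. In (P), $S$ is either $S^e$ or $S^w$.

(ii) A feasible point $\bar z=(\bar x,\bar y)$ of (P) is a *local weak Pareto solution* if no feasible $z$ in some neighborhood of $\bar z$ satisfies $F_i(z)<F_i(\bar z)$ for all $i$.

For a scalar follower with an affine KKT system, local solutions are M-stationary without any constraint qualification. This follows from the calmness of polyhedral multifunctions (Robinson 1981; Ye and Ye 1997). With several objectives, the weights multiply the gradients, and polyhedrality is lost even for quadratic data.

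The multiobjective literature therefore works under additional hypotheses. Bonnel (2006) and Dempe et al. (2013) scalarize a follower who returns weak or proper Pareto solutions; see also Dempe and Mehlitz (2020). Roy et al. (2023) assume strongly convex objectives. Chen et al. (2025) treat weak Pareto solutions through a merit function and error bounds. Lafhim and Zemkoho (2023) allow Pareto solutions, under a calmness condition on the frontier map.

Our starting point is Chuong (2020), who extends the nonsmooth KKT approach of Dempe and Zemkoho (2014) to $S=S^w$. His system has one weight vector $\alpha$ and one adjoint vector $\gamma\omega$. Its Fritz John form is satisfied at every feasible point of his relaxation by $\gamma=1$ and $\omega=0$. The real question is therefore whether the multiplier $\nu$ of the upper-level objectives can be taken nonzero.

In general it cannot, even for the simplest data. Let nothing depend on $x$, and take

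$$F=y_2-y_1,\qquad f_1=y_1^2,\qquad f_2=(y_1-1)^2+(y_2-2y_1)^2,\qquad g=-y_2. \tag{1.2}$$

Then $S^e=\{(s,2s)\mid 0\le s\le1\}$ and $S^w=S^e\cup(\{0\}\times\mathbb R_+)$. The origin is the unique minimizer of $F$ on either set. The lower-level KKT conditions at the origin force $\alpha=(1,0)$ and a zero constraint multiplier. With $\gamma$ absorbed into $\omega$, conditions (4.8) and (4.10) of Chuong (2020) read

$$\nu(-1,1)+(2\omega_1,0)+\beta(0,-1)=0,\qquad\langle\nabla f_2(0),\omega\rangle=-2\omega_1\ge0 .$$

They force $\nu=0$, whatever the sign of $\beta$. The system fails because it discards the curvature of $f_2$, which has weight zero but determines the direction of the Pareto set.

In this work we establish a rule that holds for all problems satisfying (A1)–(A3). The weight vector is replaced by an ordered family of weight vectors, called *layers*. Each layer has its own adjoint vector, and consecutive layers are linked by one inequality. Theorem 4.2 shows that this system holds with $\nu\neq0$ at every local weak Pareto solution, for both $S^e$ and $S^w$, and for every admissible choice of layers. It needs no Slater, calmness, rank or second-order qualification. Theorem 4.6 shows that, for smooth data with $p=1$ and no active constraints, the rule is equivalent to Bouligand stationarity. To our knowledge, the rule and both theorems are new.

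Several ingredients have predecessors. Descriptions of Pareto solutions that go beyond one weighted sum are due to Ben-Israel et al. (1977) and, in sequential form, to Che et al. (2024). Approximation by positive weights goes back to Arrow et al. (1953). For fixed weights, error bounds for data like (1.1) are classical (Luo and Tseng 1992; Klatte and Thiere 1995). We need a bound that is independent of the weights, as in the theorem of Stewart (1989) and Todd (1990) on weighted least squares. The word "layered" comes from the layered least squares of Vavasis and Ye (1996).

Section 2 collects auxiliary results. Section 3 studies layered weights and the error bound for (P$_x$). Section 4 contains the optimality conditions, examples and the converse.

## 2 Preliminaries and auxiliary results

Our notation follows Mordukhovich (2006) and Rockafellar and Wets (1998). Thus $\widehat N$ and $N$ are the regular and limiting normal cones, $\partial$ is the limiting subdifferential, and $d(\cdot\,;\Omega)$ is the distance to $\Omega$. The *second-order subdifferential* of $\psi$ at $(w,u)\in\operatorname{gph}\partial\psi$ is

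$$\partial^2\psi(w,u)(\zeta):=\{\eta\mid(\eta,-\zeta)\in N((w,u);\operatorname{gph}\partial\psi)\}.$$

We write $z=(x,y)$ and put

$$\varphi_j(z):=h_j(x,B_jy),\qquad P_j(z):=\nabla_2h_j(x,B_jy).$$

Since $\nabla_y\varphi_j=B_j^\top P_j$ is locally Lipschitz, the *partial second-order subdifferential* of $\varphi_j$ is

$$\partial_y^2\varphi_j(z)(\omega)=\partial\langle\omega,\nabla_y\varphi_j\rangle(z)=\partial\langle B_j\omega,P_j\rangle(z). \tag{2.1}$$

The indicator function of $\mathbb R^r_-$ is denoted by $\psi_0$. Each set $\operatorname{gph}\partial\psi_j$, $j=0,\dots,q$, is a finite union of convex polyhedra (Rockafellar and Wets 1998, Proposition 12.30).

We use the sum and maximum rules for locally Lipschitz functions and the outer semicontinuity of $N(\cdot\,;X)$. For a locally Lipschitz map $M$, we use the chain rule

$$\partial\|M(\cdot)\|(z)\subset\bigcup_{\|\zeta\|\le1}\partial\langle\zeta,M\rangle(z),$$

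and the fact that $(\zeta,z)\mapsto\partial\langle\zeta,M\rangle(z)$ is closed and locally bounded.

**Lemma 2.1** (Hoffman 1952) *For every matrix $M$ there is $c>0$ such that $d(y;\{y'\mid My'\le b\})\le c\|(My-b)_+\|$ for all $y$ and all $b$ for which the set is nonempty.*

In particular, $x\mapsto C_x$ is continuous on $X$. The next lemma is standard.

**Lemma 2.2** *Let $\Gamma$ be a finite union of convex polyhedra and let $\bar\gamma\in\Gamma$. There is a finite family of convex polyhedral cones such that every $N(\gamma;\Gamma)$ is a union of some of them. For all $\gamma\in\Gamma$ near $\bar\gamma$,*

$$N(\gamma;\Gamma)\subset N(\bar\gamma;\Gamma)\cap\{\gamma-\bar\gamma\}^\perp .$$

*Proof* The cone $\widehat N(\gamma;\Gamma)$ is the intersection of the normal cones to the polyhedra containing $\gamma$. It is therefore polyhedral and takes finitely many values, which gives the first claim. Near $\bar\gamma$, the set $\Gamma$ coincides with a cone with vertex $\bar\gamma$. Along each open ray of this cone, $\widehat N$ is constant and orthogonal to the ray. Passing to limits gives the second claim. □

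The following lemma says that the monotonicity inequality survives when the displacement is replaced by its limiting direction.

**Lemma 2.3** *Let $\psi$ be one of $\psi_0,\dots,\psi_q$. Suppose that $u^k\in\partial\psi(w^k)$, $\tilde u^k\in\partial\psi(\tilde w^k)$, $\tau_k>0$ and $(\tilde w^k-w^k)/\tau_k\to D$. Then for all large $k$,*

$$\langle\tilde u^k-u^k,D\rangle\ge0,$$

*and equality implies that $\tilde u^k\in\partial\psi(\tilde w^k-\varepsilon D)$ for all small $\varepsilon>0$.*

*Proof* We may assume $D\ne0$. First let $\psi=\psi_0$. If $D_t\neq0$, then $\tilde w^k_t-w^k_t$ has the sign of $D_t$ for large $k$, so $(\tilde u^k_t-u^k_t)D_t\ge0$. In the case of equality, $\tilde u^k_t=u^k_t=0$, because one of $w^k_t,\tilde w^k_t$ is negative. Moreover, $\tilde w^k_t-\varepsilon D_t$ lies between these two numbers. This proves both claims.

Now let $\psi$ be finite. The space is covered by finitely many polyhedra with nonempty interior, on each of which $\psi$ agrees with a quadratic function with Hessian $Q\succeq0$. Put $D^k=(\tilde w^k-w^k)/\tau_k$. For large $k$ the following hold.

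- If $a$ is the normal of one of the inequalities defining the polyhedra and $\langle a,D\rangle\ne0$, then $\langle a,D^k\rangle$ has the same sign as $\langle a,D\rangle$.
- For each Hessian $Q$, either $QD=0$ or $\langle QD,D^k\rangle>0$.

Divide $[w^k,\tilde w^k]$ by distinct points $w^k=p_0,p_1,\dots,p_N=\tilde w^k$ so that each $[p_{i-1},p_i]$ lies in one polyhedron, with quadratic function $\chi_i$. By the first property, this polyhedron contains $p_{i-1}+\varepsilon D$ and $p_i-\varepsilon D$ for small $\varepsilon>0$. With the second property we obtain

$$\psi'(p_{i-1};D)=\langle\nabla\chi_i(p_{i-1}),D\rangle\le\langle\nabla\chi_i(p_i),D\rangle=-\psi'(p_i;-D)\le\psi'(p_i;D).$$

Since $\langle u^k,D\rangle\le\psi'(p_0;D)$ and $-\psi'(p_N;-D)\le\langle\tilde u^k,D\rangle$, the inequality follows. Equality forces $\nabla^2\chi_ND=0$ and $\langle\nabla\chi_N(p_N),D\rangle=\langle\tilde u^k,D\rangle$. Then $\psi(\tilde w^k-\varepsilon D)=\psi(\tilde w^k)-\varepsilon\langle\tilde u^k,D\rangle$, so $\tilde u^k$ is also a subgradient at $\tilde w^k-\varepsilon D$. □

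## 3 Lower-level problem and its layered weights

For $\alpha\in\operatorname{int}\mathbb R^q_+$, let $S_\alpha(x)$ be the set of minimizers of $\sum_j\alpha_jf_j(x,\cdot)$ over $C_x$. Clearly $S_\alpha(x)\subset S^e(x)$. Since the objectives are finite and convex and the constraints are affine, $y\in S_\alpha(x)$ if and only if the system

$$\sum_{j=1}^q\alpha_j(B_j^\top\pi_j+A_j^\top u_j)+A_0^\top u_0=0,\qquad u_j\in\partial\psi_j(w_j),\quad j=0,\dots,q, \tag{3.1}$$

has a solution with $\pi_j=P_j(x,y)$ and $w_j=A_jy+b_j(x)$.

**Definition 3.1** Let $y\in C_x$. Let $J_1,\dots,J_L$ be disjoint nonempty subsets of $\{1,\dots,q\}$ with union $J$, where $L\ge1$, and let $\bar\alpha_j>0$ for $j\in J$. Write $J_{\le l}=J_1\cup\dots\cup J_l$, define $J_{<l}$, $J_{\ge l}$ and $J_{>l}$ likewise, and put

$$D_l:=\{y'\in C_x\mid f_j(x,y')\le f_j(x,y),\ j\in J_{\le l}\},\qquad D_0:=C_x .$$

We call $(J_1,\dots,J_L;\bar\alpha)$ a *layered weight* at $(x,y)$ if $y$ minimizes $\sum_{j\in J_l}\bar\alpha_jf_j(x,\cdot)$ over $D_{l-1}$ for every $l$. It is *complete* if $J=\{1,\dots,q\}$.

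For a layered weight, induction on $l$ gives

$$f_j(x,\cdot)=f_j(x,y)\quad\text{on }D_l\quad\text{for all }j\in J_{\le l}. \tag{3.2}$$

The following fact is known in essence (cf. Che et al. 2024).

**Proposition 3.2** *Let $y\in C_x$. Then $y\in S^w(x)$ if and only if there is a layered weight at $(x,y)$, and $y\in S^e(x)$ if and only if there is a complete one.*

*Proof* The first claim is the weighted-sum theorem for convex problems. Let $y\in S^e(x)$, and suppose that $J_1,\dots,J_{l-1}$ have been found and do not exhaust the objectives. No point of the convex set $D_{l-1}$ strictly improves all the remaining objectives. The weighted-sum theorem gives a nonzero nonnegative weight vector on them, and we take its support as $J_l$. The converse follows from (3.2) with $l=L$. □

**Lemma 3.3** *Let $f_j(x,\cdot)$ be constant on $[y,y+d]$. Then $B_jd=0$. If $\sigma\in[0,1)$, $w^k\to A_j(y+\sigma d)+b_j(x)$ and $u^k\in\partial\psi_j(w^k)$, then $\langle u^k,A_jd\rangle\le0$ for all large $k$.*

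*Proof* Both convex summands of $f_j$ must be affine on the segment. By (A3), $B_jd=0$, and so the second summand is constant there. Take $\sigma'\in(\sigma,1)$ and a subgradient $\tilde u$ of $\psi_j$ at $A_j(y+\sigma'd)+b_j(x)$. Then $\langle\tilde u,A_jd\rangle=0$, and Lemma 2.3 applies with $\tau_k=\sigma'-\sigma$ and $D=A_jd$. □

Fix a complete layered weight. For $\theta\in\operatorname{int}\mathbb R^q_+$ and $\rho\in(0,1]^{L-1}$, define positive weights $\alpha(\theta,\rho)$ by

$$\alpha_j(\theta,\rho):=s_l\theta_j\quad(j\in J_l),\qquad s_1:=1,\quad s_{l+1}:=s_l\rho_l. \tag{3.3}$$

Every complete layered weight is a limit of such weights, in the following sense.

**Proposition 3.4** *For every complete layered weight at $(x,y)$ there are $\theta^k\to\bar\alpha$, $\rho^k\to0$ and $y^k\to y$ with $y^k\in S_{\alpha(\theta^k,\rho^k)}(x)$.*

*Proof* Intersect $C_x$ with a box centered at $y$. By convexity, this changes neither the layered weights nor the minimizers inside the open box. So we may assume that $C_x$ is compact.

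Fix $\delta\in(0,1)$. Put $\Delta_j=f_j(x,\cdot)-f_j(x,y)$ and

$$\Phi_l:=\sum_{j\in J_l}\big(\bar\alpha_j\Delta_j+\delta\max\{\Delta_j,0\}\big),\qquad K:=\{y'\in C_x\mid d(y';D_L)\ge\delta\}.$$

On $D_{l-1}$, the function $\Phi_l$ is nonnegative and vanishes exactly on $D_l$. Set $\Psi_L=\Phi_L$ and $\Psi_l=\Phi_l+\rho_l\Psi_{l+1}$.

We choose $\rho_{L-1},\dots,\rho_1\in(0,\delta)$, in this order, so that $\Psi_l>0$ on $K\cap D_{l-1}$. This holds for $l=L$. If it holds for $l+1$, then $\Phi_l>0$ on the compact set $K\cap D_{l-1}\cap\{\Psi_{l+1}\le0\}$, so every small $\rho_l>0$ works.

Since $\Psi_1(y)=0$, a minimizer $y^\delta$ of $\Psi_1$ over $C_x$ lies outside $K$. The function $\Psi_1$ is the maximum of $\sum_j\alpha_j(\theta,\rho)\Delta_j$ over $\theta_j\in[\bar\alpha_j,\bar\alpha_j+\delta]$. By the minimax theorem, $y^\delta\in S_{\alpha(\theta,\rho)}(x)$ for some such $\theta$. Along a sequence $\delta\to0$, we have $y^\delta\to\hat y\in D_L$.

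It remains to move $\hat y$ to $y$. Put $d=y-\hat y$ and fix $\sigma\in(0,1)$. For small $\delta$, the point $y^\delta+\sigma d$ is feasible, because $\langle a_t,d\rangle>0$ implies $g_t(x,\hat y+\sigma d)<0$. By (3.2), all $f_j(x,\cdot)$ are constant on $[\hat y,y]$. Lemma 3.3 and the subgradient inequality at $y^\delta+\sigma d$ give

$$f_j(x,y^\delta+\sigma d)\le f_j(x,y^\delta),\qquad j=1,\dots,q,$$

for small $\delta$. Hence $y^\delta+\sigma d\in S_{\alpha(\theta,\rho)}(x)$. A diagonal argument with $\sigma\uparrow1$ finishes the proof. □

The point of the next estimate is that its constant stays bounded when some weights tend to zero.

**Theorem 3.5** *Suppose that $X$ and $\bigcup_{x\in X}C_x$ are bounded, and let $Y\subset\mathbb R^m$ be bounded. There is $\kappa>0$ such that, for all $x\in X$, $y\in Y$, $\alpha\in\operatorname{int}\mathbb R^q_+$ and all $(\pi,w,u)$ satisfying (3.1),*

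$$d(y;S_\alpha(x))\le\kappa E,\qquad E:=\sum_{j=1}^q\|P_j(x,y)-\pi_j\|+\sum_{j=0}^q\|A_jy+b_j(x)-w_j\|. \tag{3.4}$$

*Proof* Otherwise there are such data, indexed by $k$, with $\tau_k:=d(y^k;S_{\alpha^k}(x^k))>kE_k$. Let $\tilde y^k$ be the point of $S_{\alpha^k}(x^k)$ nearest to $y^k$. These points are bounded, and we may assume that $(\tilde y^k-y^k)/\tau_k\to d$ with $\|d\|=1$.

Let $(\tilde\pi^k,\tilde w^k,\tilde u^k)$ be a solution of (3.1) certifying that $\tilde y^k\in S_{\alpha^k}(x^k)$. Subtract the two equations (3.1) and take the inner product with $d$. With $\alpha_0^k:=1$, this gives

$$\sum_{j=1}^q\alpha^k_j\langle\tilde\pi^k_j-\pi^k_j,B_jd\rangle+\sum_{j=0}^q\alpha^k_j\langle\tilde u^k_j-u^k_j,A_jd\rangle=0. \tag{3.5}$$

Since $E_k=o(\tau_k)$, we have $(\tilde w^k_j-w^k_j)/\tau_k\to A_jd$. By Lemma 2.3, the terms of the second sum are nonnegative for large $k$. By (A3),

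$$\langle\tilde\pi^k_j-\pi^k_j,B_jd\rangle\ge\tau_k\big(\mu\|B_jd\|^2-o(1)\big).$$

So a term of the first sum is positive for large $k$ if $B_jd\ne0$, and it is exactly zero if $B_jd=0$.

Thus all terms in (3.5) vanish for large $k$, and $B_jd=0$ for all $j$. By the equality case of Lemma 2.3, the same $\tilde\pi^k$ and $\tilde u^k$ certify that $\tilde y^k-\varepsilon d\in S_{\alpha^k}(x^k)$ for small $\varepsilon>0$. This point is closer to $y^k$ than $\tilde y^k$ is, a contradiction. □

## 4 Optimality via layered KKT systems

Let $\bar z=(\bar x,\bar y)$ be feasible for (P), and put $\bar w_j=A_j\bar y+b_j(\bar x)$. If $S=S^w$, every layered weight at $\bar z$ is called *admissible*. If $S=S^e$, only the complete ones are. Admissible layered weights exist by Proposition 3.2. For $T\subset\{1,\dots,r\}$, let $D^T_l$ be the set $D_l$ of Definition 3.1 at $\bar z$, formed with only the constraints $g_t\le0$, $t\in T$.

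**Definition 4.1** The *layered KKT system* holds at $\bar z$ for a layered weight $(J_1,\dots,J_L;\bar\alpha)$ if there exist

- $\nu\in\mathbb R^p_+$ with $\sum_i\nu_i=1$,
- adjoint vectors $\omega^1,\dots,\omega^L\in\mathbb R^m$,
- vectors $u_j\in\partial\psi_j(\bar w_j)$ and $\eta_j$ for $j\in J$,
- a vector $\eta_0=\beta\in\mathbb R^r$ and a set $T\subset\{t\mid g_t(\bar z)=0\}$,

such that the following conditions hold with $v_j:=B_j^\top P_j(\bar z)+A_j^\top u_j\in\partial_yf_j(\bar z)$. First,

$$\begin{aligned}0\in{}&\sum_{i=1}^p\nu_i\partial F_i(\bar z)+N(\bar x;X)\times\{0\}+\sum_{l=1}^L\sum_{j\in J_l}\partial^2_y\varphi_j(\bar z)(\bar\alpha_j\omega^l)\\&+\sum_{j\in J\cup\{0\}}\partial\langle\eta_j,b_j\rangle(\bar x)\times\{A_j^\top\eta_j\}.\end{aligned} \tag{4.1}$$

Second, for each $l=1,\dots,L$,

$$\eta_j\in\partial^2\psi_j(\bar w_j,u_j)(\bar\alpha_jA_j\omega^l),\qquad j\in J_l, \tag{4.2}$$

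$$B_j\omega^l=0,\quad0\in\partial^2\psi_j(\bar w_j,u_j)(A_j\omega^l),\qquad j\in J_{<l}, \tag{4.3}$$

$$\langle v_j,\omega^l\rangle=0,\qquad j\in J_{\le l}, \tag{4.4}$$

$$\sum_{j\in J_{l+1}}\bar\alpha_j\langle v_j,\omega^l\rangle\ge0\qquad\text{if }l<L, \tag{4.5}$$

$$-\sum_{j\in J_l}\bar\alpha_jv_j\in N(\bar y;D^T_{l-1}). \tag{4.6}$$

Third, each $t=1,\dots,r$ satisfies at least one of

$$\text{(a) }\langle a_t,\omega^l\rangle=0\ \ \forall l,\qquad\text{(b) }\beta_t=0,\qquad\text{(c) }\beta_t\ge0\text{ and }\langle a_t,\omega^l\rangle\ge0\ \ \forall l, \tag{4.7}$$

where (a) holds if $t\in T$ and (b) holds if $g_t(\bar z)<0$.

For $L=1$ and $J_1=\{1,\dots,q\}$, this is the usual M-stationarity system, written term by term. In that case (4.6) is the lower-level KKT condition with a multiplier supported in $T$. In general, (4.3) and (4.4) confine $\omega^l$ to directions in which the earlier layers are flat, and (4.5) links consecutive layers.

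Our main result is the following.

**Theorem 4.2** *Assume (A1)–(A3), and let $\bar z$ be a local weak Pareto solution of (P), where $S=S^e$ or $S=S^w$. Then the layered KKT system holds at $\bar z$ for every admissible layered weight.*

*Proof* Fix an admissible layered weight. If it is not complete, then $S=S^w$, and we discard the objectives outside $J$. This is permitted because minimizers of positive combinations of the remaining objectives belong to $S^w(x)$. So let $J=\{1,\dots,q\}$.

Add the constraints $|y_i-\bar y_i|\le1$ to the lower level, and intersect $X$ with a small closed ball around $\bar x$. By Lemma 2.1, the sets $C_x$ stay nonempty. By convexity, the layered weights at $\bar z$ and the sets $S_\alpha(x)$ inside the open box are unchanged. The new constraints are inactive at $\bar z$, so they do not appear in the conclusion. Hence we may use Theorem 3.5.

Put $F_0(z)=\max_i(F_i(z)-F_i(\bar z))$. Choose $0<\delta<\min\{1,\bar\alpha_1,\dots,\bar\alpha_q\}$ such that $F_0(z)\ge0$ whenever $\|z-\bar z\|\le\delta$, $x\in X$ and $y\in S_\alpha(x)$ for some $\alpha\in\operatorname{int}\mathbb R^q_+$.

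*Step 1: approximation by positive weights.* Minimize

$$\Phi(z,\theta,\rho):=F_0(z)+\|z-\bar z\|^2+\|\theta-\bar\alpha\|^2+\|\rho\|^2$$

over the set $M_k$ defined by

$$x\in X,\quad y\in S_{\alpha(\theta,\rho)}(x),\quad\|z-\bar z\|\le\delta,\quad\|\theta-\bar\alpha\|\le\delta,\quad\rho\in[1/k,1]^{L-1}.$$

This set is compact, because $C_x$ and the $f_j$ are continuous. By Proposition 3.4, it is nonempty for large $k$ and the minimal values tend to $0$. Since $F_0\ge0$ on $M_k$, the minimizers tend to $(\bar z,\bar\alpha,0)$. In particular, the two bounds by $\delta$ and the bounds $\rho_l\le1$ are eventually inactive.

*Step 2: exact penalization with a fixed constant.* Write $\xi=(z,\theta,\rho,\pi,w,u)$. Let $R(\xi)$ be the left-hand side of the equation in (3.1) with $\alpha=\alpha(\theta,\rho)$, and let $E(\xi)$ be as in (3.4). Put

$$\Omega_k:=\{\xi\mid x\in X,\ \ \rho_l\ge1/k\ \ \forall l,\ \ (w_j,u_j)\in\operatorname{gph}\partial\psi_j\ \ \forall j\}.$$

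By (3.1), a minimizer from Step 1 extends to a point $\hat\xi^k\in\Omega_k$ with $R(\hat\xi^k)=0$ and $E(\hat\xi^k)=0$.

Let $\xi\in\Omega_k$ be near $\hat\xi^k$ and satisfy $R(\xi)=0$. Theorem 3.5 gives $y'$ with $(x,y',\theta,\rho)\in M_k$ and $\|y'-y\|\le\kappa E(\xi)$. Hence $\hat\xi^k$ is a local minimizer of $\Phi+KE$ on $\{\xi\in\Omega_k\mid R(\xi)=0\}$. Here $K$ is $\kappa$ times a Lipschitz constant of $\Phi$ in $y$, so it does not depend on $k$.

*Step 3: approximate multipliers.* For $c>0$, minimize

$$\Phi+KE+\|\xi-\hat\xi^k\|^2+\tfrac c2\|R\|^2$$

over the intersection of $\Omega_k$ with a small closed ball around $\hat\xi^k$. Comparison with the value at $\hat\xi^k$ shows that, as $c\to\infty$, the minimizers tend to $\hat\xi^k$ and $c\|R\|^2\to0$. Choose $c_k$ and a minimizer $\xi^k$ in the interior of the ball such that $R^k:=R(\xi^k)$ satisfies

$$\|\xi^k-\hat\xi^k\|\le1/k,\qquad\|R^k\|+c_k\|R^k\|^2\le k^{-L-1}. \tag{4.8}$$

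From now on, a superscript $k$ refers to $\xi^k$. Put

$$\omega^k:=c_kR^k,\qquad v^k_j:=B_j^\top\pi^k_j+A_j^\top u^k_j,\qquad\alpha^k_0:=1,$$

and note that $s^k_l\ge k^{-L}$ for all $l$.

Apply Fermat's rule at $\xi^k$, together with the calculus rules of Sect. 2. We obtain $\nu^k$ in the unit simplex, bounded sequences $\zeta^k_j$ and $\eta^k_j$, and vectors $e^k_j\to0$ with the following properties. The variable $z$ gives

$$\begin{aligned}o(1)\in{}&\sum_i\nu^k_i\partial F_i(z^k)+N(x^k;X)\times\{0\}+\sum_{j=1}^q\partial\langle\zeta^k_j,P_j\rangle(z^k)\\&+\sum_{j=0}^q\partial\langle\eta^k_j,b_j\rangle(x^k)\times\{A_j^\top\eta^k_j\}.\end{aligned} \tag{4.9}$$

The variables $\pi_j$ and $(w_j,u_j)$ give

$$\alpha^k_jB_j\omega^k=\zeta^k_j+o(1),\qquad j=1,\dots,q, \tag{4.10}$$

$$(\eta^k_j,\ e^k_j-\alpha^k_jA_j\omega^k)\in N((w^k_j,u^k_j);\operatorname{gph}\partial\psi_j),\qquad j=0,\dots,q. \tag{4.11}$$

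The variables $\theta_j$ and $\rho_l$ give

$$s^k_l\langle v^k_j,\omega^k\rangle\to0\quad(j\in J_l),\qquad\frac1{\rho^k_l}\sum_{j\in J_{>l}}\alpha^k_j\langle v^k_j,\omega^k\rangle\ge-o(1)\quad(l<L). \tag{4.12}$$

We have $z^k\to\bar z$, $\pi^k_j\to P_j(\bar z)$ and $w^k_j\to\bar w_j$. For $j\ge1$, the $u^k_j$ are bounded because $\psi_j$ is finite. Pass to a subsequence along which $\nu^k\to\nu$, $\zeta^k_j\to\zeta_j$, $\eta^k_j\to\eta_j$ and, for $j\ge1$, $u^k_j\to u_j\in\partial\psi_j(\bar w_j)$. Then $v^k_j\to v_j$. We may also assume that $T:=\{t\mid u^k_{0t}>0\}$ does not depend on $k$. Its elements are active at $\bar z$.

By Lemma 2.2, we may further assume that for each $j\ge1$ the vector in (4.11) lies in a fixed convex polyhedral cone $\Pi_j$ with

$$\Pi_j\subset N((\bar w_j,u_j);\operatorname{gph}\partial\psi_j)\cap\{(w^k_j-\bar w_j,\ u^k_j-u_j)\}^\perp\quad\text{for all }k. \tag{4.13}$$

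For $j=0$, we may assume that it lies in a fixed product $\Pi_0$ of $r$ planar cones, each equal to $\mathbb R\times\{0\}$, $\{0\}\times\mathbb R$ or $\mathbb R_+\times\mathbb R_-$. The first cone occurs for $t\in T$, and the second for inactive $t$.

*Step 4: one adjoint vector for each layer.* The vectors $\omega^k$, and even $s^k_l\omega^k$, may be unbounded. We replace the latter by bounded vectors that carry the same information.

Fix $l$ and put $\sigma^k_j=s^k_l/\alpha^k_j$ for $j\in J_{\le l}$. Then $\sigma^k_j\to1/\bar\alpha_j$ for $j\in J_l$, and $\sigma^k_j\to0$ for $j\in J_{<l}$. Consider the following system in the unknown $\omega$, where $j$ runs through $J_{\le l}$:

$$\begin{gathered}B_j\omega=s^k_lB_j\omega^k,\qquad\langle v_j,\omega\rangle=s^k_l\langle v_j,\omega^k\rangle,\\(\sigma^k_j\eta^k_j,\ \sigma^k_je^k_j-A_j\omega)\in\Pi_j,\qquad(\eta^k_0,\ s^k_le^k_0-A_0\omega)\in\Pi_0.\end{gathered} \tag{4.14}$$

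The vector $s^k_l\omega^k$ solves it. For the last inclusion, note that $\Pi_0$ is invariant under positive scaling of its second component alone. By (4.10), the vectors $s^k_lB_j\omega^k=\sigma^k_j(\zeta^k_j+o(1))$ are bounded.

By the orthogonality in (4.13), every solution $\omega$ of (4.14) satisfies

$$\begin{aligned}\langle v^k_j-v_j,\omega\rangle={}&\langle\pi^k_j-P_j(\bar z),\,s^k_lB_j\omega^k\rangle\\&+\sigma^k_j\big(\langle\eta^k_j,w^k_j-\bar w_j\rangle+\langle e^k_j,u^k_j-u_j\rangle\big),\qquad j\in J_{\le l}.\end{aligned} \tag{4.15}$$

The right-hand side does not depend on $\omega$ and tends to $0$. Taking $\omega=s^k_l\omega^k$ and using (4.12), we get $s^k_l\langle v_j,\omega^k\rangle\to0$ for $j\in J_{\le l}$.

Thus (4.14) is a consistent system of linear inequalities with a fixed matrix and bounded right-hand sides. By Lemma 2.1, it has a bounded sequence of solutions $\omega^{l,k}$. We may assume that $\omega^{l,k}\to\omega^l$ for every $l$.

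Passing to the limit in (4.14) gives (4.2)–(4.4) and (4.7). It also gives $\zeta_j=\bar\alpha_jB_j\omega^l$ for $j\in J_l$. All subgradients in (4.9) are bounded, and hence so are the normals to $X$. Passing to the limit in (4.9) and using (2.1) gives (4.1).

*Step 5: the inequality between layers.* Let $l<L$ and put $U^k=\sum_{j\in J_{>l}}\alpha^k_jv^k_j$. Then

$$R^k-U^k=\sum_{j\in J_{\le l}}\alpha^k_jv^k_j+\sum_{t\in T}u^k_{0t}a_t .$$

By (4.14) and (4.15), each vector on the right has the same inner product with all solutions of (4.14). Therefore

$$\langle R^k-U^k,\omega^{l,k}\rangle=s^k_l\langle R^k-U^k,\omega^k\rangle .$$

Dividing this exact identity by $s^k_{l+1}=s^k_l\rho^k_l$ gives

$$\Big\langle\frac{U^k}{s^k_{l+1}},\omega^{l,k}\Big\rangle=\frac{\langle U^k,\omega^k\rangle}{\rho^k_l}+\frac{\langle R^k,\omega^{l,k}\rangle-s^k_lc_k\|R^k\|^2}{s^k_{l+1}} .$$

The first term on the right is at least $-o(1)$ by (4.12). The second tends to $0$ by (4.8). Since $U^k/s^k_{l+1}\to\sum_{j\in J_{l+1}}\bar\alpha_jv_j$, we obtain (4.5).

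*Step 6: the lower-level inclusions.* We prove (4.6) by induction on $l$. If it holds for the earlier layers, then, as in (3.2), the functions $f_j(\bar x,\cdot)$ with $j\in J_{<l}$ are constant on the convex set $D^T_{l-1}$.

Let $\bar y+d\in D^T_{l-1}$. Then $\langle a_t,d\rangle\le0$ for $t\in T$. Lemma 3.3 with $\sigma=0$ gives $\langle v^k_j,d\rangle\le0$ for $j\in J_{<l}$ and large $k$. Hence

$$\sum_{j\in J_{\ge l}}\alpha^k_j\langle v^k_j,d\rangle\ge\langle R^k,d\rangle .$$

Dividing by $s^k_l$ and using (4.8), we get $\sum_{j\in J_l}\bar\alpha_j\langle v_j,d\rangle\ge0$. This is (4.6). □

**Remark 4.3** Let $X=\{x\mid G_i(x)\le0\ \forall i\}$ with finitely many locally Lipschitz $G_i$. Under the nonsmooth Mangasarian–Fromovitz condition for the $G_i$ alone, the term $N(\bar x;X)$ in (4.1) can be replaced by $\sum_i\mu_i\partial G_i(\bar x)$ with $\mu_i\ge0$ and $\mu_iG_i(\bar x)=0$. No condition coupling the two levels is needed. Theorem 4.2 also covers local Pareto solutions of (P), since they are local weak Pareto solutions.

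We now illustrate the theorem. In both parts of the next example the data do not depend on $x$.

**Example 4.4** (i) In problem (1.2), take $J_1=\{1\}$, $J_2=\{2\}$ and $\bar\alpha=(1,1)$. The layered KKT system holds with

$$\omega^1=(-\tfrac12,0),\qquad\omega^2=(0,-\tfrac12),\qquad\beta=0,\qquad T=\emptyset .$$

Indeed, $\nabla F+\nabla^2f_1\omega^1+\nabla^2f_2\omega^2=(-1,1)+(-1,0)+(2,-1)=0$, and $\langle\nabla f_2(0),\omega^1\rangle=1$.

(ii) All $q$ adjoint vectors can be needed. Let $m=q$, let there be no constraints, and take $S=S^e$ and

$$F=\langle c,y\rangle,\qquad f_1=\tfrac12y_1^2,\qquad f_j=\tfrac12y_j^2-y_{j-1},\quad j=2,\dots,q .$$

The minimizer for positive weights is $(\alpha_2/\alpha_1,\dots,\alpha_q/\alpha_{q-1},0)$. By Propositions 3.2 and 3.4, $S^e$ lies between $(0,\infty)^{q-1}\times\{0\}$ and its closure. The complete layered weights at the origin are exactly those with $J_l=\{l\}$, and we normalize $\bar\alpha_l=1$. The layered KKT system becomes

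$$\omega^l_j=0\quad(j<l),\qquad\omega^l_l=-c_l,\qquad\omega^l_l\le0\quad(l<q).$$

It is solvable exactly when $c_1,\dots,c_{q-1}\ge0$, that is, exactly when the origin solves (P). For $c=(1,\dots,1)$, the vectors $\omega^1,\dots,\omega^q$ are necessarily linearly independent.

**Remark 4.5** Some structure such as (1.1) is needed even when $q=1$. For $f=y^4$ and $F=y$, the origin is the only feasible point. For $f=x^2y$, $C_x=[-1,1]$ and $F=x+y^2$, the origin is a local solution. In both cases the derivative of $\nabla_yf$ vanishes at the origin and $\nabla F$ does not, so no adjoint vector exists. Thus (A3) cannot be weakened to strict convexity, and $A_j$ cannot be allowed to depend on $x$ without a further hypothesis.

Finally, we show that in the smooth case the layered systems contain all first-order information. Recall that $\bar z$ is *Bouligand stationary* for a differentiable objective $F$ if $\langle\nabla F(\bar z),d\rangle\ge0$ for every limit $d$ of $(z^k-\bar z)/\tau_k$ with $z^k$ feasible and $\tau_k\downarrow0$. The next theorem covers jointly convex quadratic objectives, since their quadratic parts can be placed in $h_j$.

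**Theorem 4.6** *In addition to (A1)–(A3), let $p=1$, let $F=F_1$ and all $P_j$ be continuously differentiable, and let $\psi_1,\dots,\psi_q$ be affine. Let $\bar z$ be feasible for (P), with $\bar x\in\operatorname{int}X$ and $g(\bar z)<0$. Then $\bar z$ is Bouligand stationary if and only if the layered KKT system holds at $\bar z$ for every admissible layered weight.*

*Proof* Let $\bar z$ be Bouligand stationary. Then some continuously differentiable function with gradient $\nabla F(\bar z)$ at $\bar z$ attains its minimum over the feasible set there (Rockafellar and Wets 1998, Theorem 6.11). Theorem 4.2, applied to this function, gives the layered systems.

For the converse, put $v_j=\nabla_yf_j(\bar z)$ and $M_j=\nabla P_j(\bar z)$. For an ordered family $J_1,\dots,J_L$, define $V_0=\mathbb R^m$ and

$$V_l:=\{\omega\mid B_j\omega=0,\ \langle v_j,\omega\rangle=0,\ j\in J_{\le l}\},\qquad W_l:=\{\omega\in V_{l-1}\mid\langle v_j,\omega\rangle=0,\ j\in J_l\}.$$

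By (3.2) and Lemma 3.3, the first $l$ layers of a layered weight give $D_l=C_{\bar x}\cap(\bar y+V_l)$. Hence positive numbers $\bar\alpha_j$ form a layered weight exactly when $\sum_{j\in J_l}\bar\alpha_jv_j\perp V_{l-1}$ for all $l$. The layered KKT system reduces to (4.5) and

$$\nabla F(\bar z)+\sum_{j\in J}M_j^\top\zeta_j=0,\qquad\zeta_j=\bar\alpha_jB_j\omega^l\quad(j\in J_l),\qquad\omega^l\in W_l. \tag{4.16}$$

*Step 1: uniqueness of $\zeta$.* Let $Z$ be the linear space of all families $\zeta_j=\bar\alpha_jB_j\omega^l$, $j\in J_l$, with $\omega^l\in W_l$. We claim that $\zeta\mapsto\sum_jM_j^\top\zeta_j$ is injective on $Z$.

By (A3), $\langle M_j(0,\omega),B_j\omega\rangle\ge\mu\|B_j\omega\|^2$. Also, $M_j(0,\omega)=0$ whenever $B_j\omega=0$. If $\sum_jM_j^\top\zeta_j=0$, the inner product with $(0,\omega^L)$ therefore gives $\zeta_j=0$ for $j\in J_L$. Repeating the argument with $\omega^{L-1},\dots,\omega^1$ gives $\zeta=0$.

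*Step 2: the layered weight of a tangent direction.* Let $(z^k-\bar z)/\tau_k\to d$ with $z^k$ feasible and $\tau_k\downarrow0$. Along a subsequence, the points $z^k$ have admissible layered weights with the same union $J$. Apply Proposition 3.4 to the objectives in $J$. After changing $y^k$ by $o(\tau_k)$, we may assume that $y^k$ minimizes $\sum_{j\in J}\alpha^k_jf_j(x^k,\cdot)$ with all $\alpha^k_j>0$. No constraint is active, so

$$\sum_{j\in J}\alpha^k_j\Big(v_j+\tau_kB_j^\top\big(M_jd+o(1)\big)\Big)=0. \tag{4.17}$$

Pass to a subsequence along which all ratios of the weights converge in $[0,\infty]$. Grouping weights of the same order gives layers $J_1,\dots,J_L$ and scales $s^k_l$ with

$$s^k_{l+1}/s^k_l\to0,\qquad\alpha^k_j/s^k_l\to\bar\alpha_j>0\quad(j\in J_l).$$

Projecting (4.17) onto $V_{l-1}$ gives

$$\operatorname{proj}_{V_{l-1}}\sum_{j\in J_{\ge l}}\alpha^k_jv_j=O(\tau_ks^k_l). \tag{4.18}$$

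Dividing by $s^k_l$ shows that $(J_1,\dots,J_L;\bar\alpha)$ is an admissible layered weight at $\bar z$.

Let $\zeta$ solve (4.16) for this weight. Since $\langle\nabla F(\bar z),d\rangle=-\sum_j\langle\zeta_j,M_jd\rangle$, it suffices to prove that

$$\sum_{j\in J_l}\langle\zeta_j,M_jd\rangle\le0\quad\text{for each }l. \tag{4.19}$$

For every bounded sequence $\omega_k\in W_l$, equation (4.17) gives

$$\sum_{j\in J_l}\bar\alpha_j\langle B_j\omega_k,M_jd\rangle=-\frac1{\tau_ks^k_l}\sum_{j\in J_{>l}}\alpha^k_j\langle v_j,\omega_k\rangle+o(1). \tag{4.20}$$

For $l=L$, the choice $\omega_k=\omega^L$ proves (4.19).

*Step 3: merging layers.* Fix $l<L$. We may assume that $s^k_i/(\tau_ks^k_{l+1})$ converges in $[0,\infty]$ for each $i$. Let $l'\ge l+1$ be the last index $i$ for which the limit is $\infty$, and put $I=J_{l+1}\cup\dots\cup J_{l'}$.

The weights in $J_{>l'}$ are $O(\tau_ks^k_{l+1})$. Project $(\alpha^k_j)_{j\in I}$ onto the subspace $\{\gamma\mid\sum_{j\in I}\gamma_jv_j\perp V_l\}$. By (4.18) for $l+1$, the projection $\tilde\alpha^k$ satisfies

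$$\tilde\alpha^k_j=\alpha^k_j+O(\tau_ks^k_{l+1}),\qquad\text{and hence}\qquad\tilde\alpha^k_j/\alpha^k_j\to1\quad(j\in I).$$

Replace $J_{l+1},\dots,J_{l'}$ by the single layer $I$ with weights $\tilde\alpha^k$, and keep the other layers with their weights $\bar\alpha_j$. For large $k$ this is an admissible layered weight, so its layered KKT system has a solution. Let $\omega_k$ and $\tilde\omega_k$ be the adjoint vectors of the layers $J_l$ and $I$, and let $\zeta^k$ be the corresponding family in (4.16).

We claim that $\zeta^k\to\zeta$. First we show that every cluster point $\zeta^*$ of $\zeta^k/(1+\|\zeta^k\|)$ lies in $Z$. The components outside $I$ clearly have the required form. For $l<i\le l'$, the vectors

$$\omega'_k:=\frac{s^k_i\,\tilde\omega_k}{1+\|\zeta^k\|}$$

lie in the fixed subspace $Y=\{\omega\in V_l\mid\langle v_j,\omega\rangle=0,\ j\in I\}$. Along the relevant subsequence, $B_j\omega'_k\to0$ for $j\in I\cap J_{<i}$, and $\bar\alpha_jB_j\omega'_k\to\zeta^*_j$ for $j\in J_i$. A linear image of $Y$ is closed, so some vector of $Y$ attains these limits. That vector lies in $W_i$. Hence $\zeta^*\in Z$.

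If $\zeta^k$ were unbounded, we would obtain a nonzero $\zeta^*\in Z$ with $\sum_jM_j^\top\zeta^*_j=0$, contrary to Step 1. So $\zeta^k$ is bounded. Its cluster points lie in $Z$ and solve the equation in (4.16), and by Step 1 they equal $\zeta$. This proves the claim.

We may subtract from $\omega_k$ its projection onto $V_l$. This preserves the merged system, because $\sum_{j\in I}\tilde\alpha^k_jv_j\perp V_l$. On $W_l$, the map $\omega\mapsto(B_j\omega)_{j\in J_l}$ has kernel $V_l$, so the sequence $\omega_k$ is then bounded. Condition (4.5) for the merged weight gives

$$\sum_{j\in J_{>l}}\alpha^k_j\langle v_j,\omega_k\rangle=\sum_{j\in I}\tilde\alpha^k_j\langle v_j,\omega_k\rangle+O(\tau_ks^k_{l+1})\ge-o(\tau_ks^k_l).$$

Since $\bar\alpha_jB_j\omega_k\to\zeta_j$ for $j\in J_l$, relation (4.20) now yields (4.19). □

**Remark 4.7** The converse needs all admissible layered weights. For $f_1=y^2$, $f_2=0$ and $f_3=F=-y$, we have $S^e=\mathbb R_+$, and the origin is not Bouligand stationary. The layered KKT system holds there for the layers $\{1\},\{2\},\{3\}$, but it fails for $\{1\},\{2,3\}$. For nonsmooth data or active constraints, the system is of M-type, and we claim only its necessity.
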